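\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nv}{\mathcal{N}_v}
\newcommand{\Mbar}{\bar{M}}
\newcommand{\At}{\tilde{A}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Learning the Influence Graph of a Markov Process\\ with Memory: A Martingale Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Social, neural and financial time series all raise the question of which
variables drive which. For a Markov model with memory, Bagewadi and Chatterjee
stated that the algorithm RecGreedy($\epsilon$) finds the influence graph from
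logarithmically many samples, under a spectral condition and a non-degeneracy
assumption. We give a short, elementary proof of their sample bound, with the
same constants. The idea is to compare the empirical distribution with an
average of conditional distributions, which requires no mixing. For every
$\epsilon$ below an explicit constant, the bound holds for every instance of
the model and every initial state, and both hypotheses can be dropped. For
$\epsilon$ as large as the stationary entropy gap, it holds under a contraction
condition. Some restriction of this kind is necessary: if the original
statement is read as allowing every such $\epsilon$, it is false already for
two nodes.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{R}{ecovering} the directed graph behind a multivariate time
series from one trajectory is a basic problem of high-dimensional inference.
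Bagewadi and Chatterjee \cite{BC} posed it for the following process. At each
time, every node tosses a random number of coins with a hidden bias. The bias
is a noisy weighted average of the fractions of heads that the node and its
in-neighbors obtained in the previous $d$ steps. Only the tosses are observed.
They had three applications in mind.

{\bf Social networks:} The tosses are an agent's public reactions, and the bias
is its private opinion.

{\bf Brain and biological networks:} The tosses are spikes, and the bias is the
level of excitation of a nerve center.

{\bf Financial risk analysis:} The tosses are a coarse record of a firm's
performance, and the graph shows how risk spreads.

\subsection{Main Contribution}
We give a simpler proof of the sample bound for RecGreedy($\epsilon$) in
\cite[Theorem~1]{BC}. The original argument uses a Hoeffding inequality for
Markov chains. It bounds the second eigenvalue of the chain by comparing two
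estimates of the distance to stationarity, each obtained from an eigenvector
expansion.

We use none of these steps. By a martingale estimate, the empirical
distribution is close to the time average of the conditional distributions
given the past. This average is itself a distribution generated by the
dynamics. Under any such distribution, linearity of the update forces some
missing neighbor to be informative, and the algorithm needs no more than that.

The statement in \cite{BC} requires care, because $\epsilon$ is introduced
there only as a positive lower bound on certain entropy differences. We call
such a bound an entropy gap. There are two readings.
\begin{itemize}
\item \emph{The sample bound holds for a suitable entropy gap.} We prove this
for every instance of the model, with no spectral condition. Any
$\epsilon\le\epsilon_0$ works, where $\epsilon_0$ is explicit and, for graphs
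of bounded degree, does not depend on the number of nodes. Whether the spectral
condition can be removed was left open in \cite{BC}.
\item \emph{The sample bound holds for every entropy gap.} This is false, and
we give counterexamples. We prove it with a contraction condition in place of
the spectral condition.
\end{itemize}
Each of the two positive results uses two short lemmas, one of which they share.

\subsection{Organization}
Sec.~\ref{sec:literature} reviews earlier work. Sec.~\ref{sec:model} recalls
the model, and Sec.~\ref{sec:structures} collects the facts about it that we
need. The algorithm and the theorem appear in Sec.~\ref{sec:algorithm}, and
Sec.~\ref{sec:proofs} contains the proof. The counterexamples, which the proof
does not use, are in Sec.~\ref{sec:examples}. Sec.~\ref{sec:conclusion}
concludes.

\section{Related Literature}
\label{sec:literature}
We mention applied work briefly, and then the sources of our arguments.

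\subsection{Data Driven Applications}
Influence has been estimated from opinion data by Ravazzi et al.\
\cite{Ravazzi}, and from spike trains, through directed information, by Quinn
et al.\ \cite{Quinn}. A wider survey is given in \cite{BC}.

\subsection{Analytical Guarantees}
RecGreedy is due to Ray, Sanghavi and Shakkottai \cite{Ray}. We follow their
analysis of the greedy loop, as \cite{BC} does. Bresler \cite{Bresler} showed
for Ising models that some missing neighbor is always informative and that this
suffices for greedy learning. Hamilton, Koehler and Moitra \cite{HKM} extended
his result using a variance bound and Pinsker's inequality. Ost and Takahashi
\cite[Proposition~1]{OT} proved a covariance version for stationary mixture
transition models. Our Lemma~\ref{lem:gain} adapts this line of argument.

Learning from a trajectory without mixing was achieved for Glauber dynamics by
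Bresler, Gamarnik and Shah \cite{BGS}, and recently for its Gaussian analogue
\cite{SWMM,TD}. Hall, Raskutti and Willett \cite{Hall} used martingale
concentration for generalized linear autoregressions. The splitting of a
dependent sum in Lemma~\ref{lem:conc} is Hoeffding's method \cite{Hoeffding},
as developed by Janson \cite{Janson}. The union bound over events there is also
standard \cite{Weissman}. Sample bounds proportional to a mixing time were
obtained in \cite{CRVS} for general chains and in \cite{BAR} for Bernoulli
autoregressions.

The closest work is \cite{BC}, from which we take the model, the algorithm and
the form of the bound. The coupling in Lemma~\ref{lem:couple} is theirs too. We
apply it to a few coordinates at a time, in the manner of Dobrushin's
contraction argument. Senthil and Chatterjee \cite{SC} treat a variant with
random resets by the same spectral route as \cite{BC}. We know of no other
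proof of the bound.

\section{Model}
\label{sec:model}
Let $G=(V,E)$ be a directed graph with $|V|\ge2$ and a loop at every node, and
let $\Nv=\{u\ne v:(u,v)\in E\}$. At time $t$, node $v$ has a hidden parameter
$X_v(t)\in[0,1]$ and draws
\[
M_v(t)\sim 1+\min\{\text{Poisson}(\mu_v(X_v(t))),\Mbar\},\qquad
N_v(t)\sim\text{Binomial}(M_v(t),X_v(t)),
\]
where $\mu_v\ge0$ is $L$-Lipschitz. The ratio $Y_v(t)=N_v(t)/M_v(t)$ lies in
the set $\chi$ of fractions in $[0,1]$ with denominator at most $\Mbar+1$. Note
that $\Mbar+2\le|\chi|\le\Mbar(\Mbar+1)/2+2$. The update is
\begin{equation}
\label{eq:model}
X_v(t+1)=(1-\alpha_v)\big((1-\beta)Z_v(t+1)+\beta l_v\big)
+\sum_{u\in\Nv\cup\{v\}}\sum_{r=0}^{d-1}\At(r)_{vu}\,Y_u(t-r).
\end{equation}
Here $\alpha_v,\beta\in(0,1)$, $l_v\in[0,1]$ and
$\At(r)_{vu}=\alpha_va^{(r)}_{uv}$. The weights $a^{(r)}_{uv}$ are
non-negative, vanish off $E$, and satisfy $\sum_{u,r}a^{(r)}_{uv}=1$. Each
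$u\in\Nv$ has positive weight at some lag. The noise $Z_v(t)\in[0,1]$ has a
fixed law with mean $\bar z_v\in(0,1)$. The noises and the draws use
independent randomness at each node and time. The initial history
$\Y(-d),\dots,\Y(-1)$ may have any law, stationary or not.

\medskip
\noindent\textbf{The learning problem:} Find every $\Nv$ from the pairs
$(N_v(t),M_v(t))$, $v\in V$, $0\le t<T$.

\section{Useful Mathematical Structures}
\label{sec:structures}
Given the past, the variables $Y_v(t)$, $v\in V$, are independent, and $Y_v(t)$
has the same mean as $X_v(t)$. This mean lies in $[\kappa,1-\kappa]$, where
\[
\kappa=\min_v\,(1-\alpha_v)\min\{b_v,1-b_v\}>0,\qquad
b_v=(1-\beta)\bar z_v+\beta l_v .
\]
A node makes at most $\Mbar+1$ tosses, so Jensen's inequality gives
\begin{equation}
\label{eq:p}
\prob(Y_v(t)=y\mid\text{past})\ge p:=\kappa^{\Mbar+1}
\qquad\text{for }y\in\{0,1\}.
\end{equation}

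We call $W(t)=(\Y(t-d),\dots,\Y(t))$ a \emph{block}, and its first $d$ time
slices its \emph{window}. The entries of the window are written
$Y_{u,r}=Y_u(t-1-r)$, and those of the last slice $Y_{v_+}=Y_v(t)$. For a law
$\nu$ on blocks and $Q\subseteq V\setminus\{v\}$, let $H_\nu(v_+|v,Q)$ be the
conditional entropy of $Y_{v_+}$ given the windows $\Y^{(d)}_{v,Q}$ of the
nodes in $Q\cup\{v\}$. Logarithms are natural unless marked otherwise. With $v$
understood, the \emph{gain} of a node $u$ is
\[
g_\nu(u|Q)=H_\nu(v_+|v,Q)-H_\nu(v_+|v,Q\cup\{u\}).
\]
The plug-in estimates $\hat H$ and $\hat g$ are these quantities for the
empirical law $\hat\nu$ of the $n=T-d$ blocks $W(d),\dots,W(T-1)$.

A law on blocks is \emph{admissible} if it is the law of $d+1$ consecutive
steps of the dynamics run from some, possibly random, history. Mixtures of
admissible laws are admissible. By \eqref{eq:model}, every admissible $\nu$
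satisfies
\begin{equation}
\label{eq:markov}
g_\nu(u|Q)=0\quad\text{for all $u$, whenever }\Nv\subseteq Q .
\end{equation}
The windows form a finite Markov chain in which, by \eqref{eq:p}, the all-zero
state can be reached from every state. Hence there is a unique stationary block
law $\pi$, and it is admissible. The non-degeneracy assumption of \cite{BC}
concerns this law.

\begin{assumption}
\label{assm}
There is $\epsilon'>0$ with the following property. Whenever
$u\in\Nv\setminus Q$, each possible value $y_{v,Q}$ of $\Y^{(d)}_{v,Q}$ has an
extension $y_{v,Q,u}$ such that
$\sum_{y_{v_+}}|\pi(y_{v_+}|y_{v,Q})-\pi(y_{v_+}|y_{v,Q,u})|>\sqrt{\epsilon'}$.
\end{assumption}

We call $\epsilon>0$ an \emph{entropy gap} if $g_\pi(u|Q)>\epsilon$ for all
$v$, $Q$ and $u\in\Nv\setminus Q$. This is the property of $\epsilon$ in
\cite[Lemma~3]{BC}. Under Assumption~\ref{assm} these finitely many gains are
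positive, so a gap exists.

The spectral condition of \cite{BC} is $\theta_*<1$, where
\[
\theta_*=2(\bar\mu+L)\rho^{1/d},\qquad
\bar\mu=\max_{v,x}\mu_v(x),
\]
and $\rho$ is the largest of the spectral radii of $\At(0),\dots,\At(d-1)$. We
shall also use
\[
B=(1+L)\sum_{r}\At(r),\qquad
w=\min_{v,\;u\in\Nv}\max_r\At(r)_{vu},\qquad
\epsilon_0=w^4p^{\,2+2(d-1)\Delta}.
\]
Here $\Delta$ is the largest out-degree, counting the loop, and $w=1$ if all
$\Nv$ are empty. For $d=1$ the out-degree plays no role.

\section{Algorithm}
\label{sec:algorithm}
Algorithm~\ref{alg} restates the procedure of \cite{BC}. A \emph{round} grows a
working set $\hat U$ greedily and keeps only the node added last. A
\emph{greedy step} is one maximization of $\hat g(\cdot|\hat U)$.

\begin{algorithm}[ht]
\caption{RecGreedy($\epsilon$), run for each $v\in V$}
\label{alg}
\begin{algorithmic}[1]
\State $\hat T\gets\emptyset$
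\Repeat
  \State $\hat U\gets\hat T$
  \While{some $u$ has $\hat g(u|\hat U)>\epsilon/2$}
    \State add to $\hat U$ a node that maximizes $\hat g(\cdot|\hat U)$
  \EndWhile
  \State add to $\hat T$ the last node added to $\hat U$ in this round, if any
\Until{$\hat T$ did not change}
\State output $\hat T$ as the estimate of $\Nv$
\end{algorithmic}
\end{algorithm}

Let $0<\gamma<1$ and $0<\epsilon\le\log|\chi|$. The upper bound is harmless,
since no gain exceeds $\log|\chi|$. Put
\[
k=\Big\lfloor\frac{2\log|\chi|}{\epsilon}\Big\rfloor+1,\qquad
\xi=|\chi|^{1+d(k+1)},\qquad
\delta=\frac{\epsilon^2}{8\xi},\qquad
\Lambda=(k+1)\log|V|+\log\frac{2\xi}{\gamma}.
\]
In \cite{BC}, $k$ and $\xi$ are called $|P|_{max}$ and $|\xi|$.

\begin{theorem}
\label{thm}
Let $0\le\theta<1$ and
\begin{equation}
\label{eq:T}
T\ge d+\frac{\Lambda\,\xi^2}{(1-\theta)\,\delta^2}.
\end{equation}
Suppose that either
\begin{itemize}
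\item[(a)] $\epsilon\le\epsilon_0$, or
\item[(b)] $\epsilon$ is an entropy gap, and
$Bh\le\max\{\theta,1-\epsilon/2\}\,h$ entrywise for some vector
$h\in[1,\xi]^V$.
\end{itemize}
Then, with probability at least $1-\gamma$, RecGreedy($\epsilon$) recovers $G$,
evaluates $\hat H(v_+|v,P)$ only for $|P|\le k$, and makes at most $k^2|V|$
greedy steps.
\end{theorem}

The bound of \cite[Theorem~1]{BC} is \eqref{eq:T} with $\theta=\theta_*$. In
case (a) one may even take $\theta=0$, whatever the value of $\theta_*$. The
complexity $\mathcal O(|V|)$ in \cite{BC} is likewise a count of greedy steps,
each of which examines up to $|V|$ candidates. In the terms of \cite{BC}, we
obtain the following.

\begin{corollary}
\label{cor}
Suppose that $\theta_*<1$ and that Assumption~\ref{assm} holds. Then the
conclusion of \cite[Theorem~1]{BC} holds as printed
\begin{itemize}
\item[(i)] for every $\epsilon\le\epsilon_0$, where moreover
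$w\ge\sqrt{\epsilon'}/(2d(L+\Mbar+1))$;
\item[(ii)] for every entropy gap $\epsilon$, if $\bar\mu+L\ge1$ and some
$h\in[1,\xi]^V$ satisfies $\At(r)h\le\rho h$ for all $r$;
\item[(iii)] for every entropy gap $\epsilon\le4\kappa$, if $L=0$.
\end{itemize}
\end{corollary}

The first condition in (ii) is automatic if $\bar\mu$ bounds $\E M_v(t)$, which
is how $\bar\mu$ is used in the proof of \cite[Lemma~10]{BC}. The second holds
with $h=\mathbf 1$ if each $\At(r)$ has constant row sums. The range in (iii)
contains $\epsilon'\kappa^M$, the worst case of the value of $\epsilon$ proposed
in \cite{BC} for a constant number $M$ of tosses.

\section{Proofs}
\label{sec:proofs}
We quote three standard inequalities.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite{Hoeffding}: if $0\le I\le1$, then
$\E e^{\lambda(I-\E I)}\le e^{\lambda^2/8}$ for all real $\lambda$.
\item \emph{Pinsker's inequality} \cite[Lemma~11.6.1]{CT}: two laws with
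relative entropy $D$ are within $\sqrt{D/2}$ in total variation.
\item \emph{Continuity of entropy} \cite[Theorem~17.3.3]{CT}: if two laws on at
most $\xi$ points are within $\eta\le1/2$ in $\ell_1$, then their entropies
differ by at most $\eta\log(\xi/\eta)$.
\end{itemize}

Set $m=\lceil6\xi/(1-\theta)\rceil$. Since $k\ge3$, we have
$\xi\ge|\chi|^5\ge32$ and $\Lambda\ge6$. The definitions and \eqref{eq:T} then
give
\begin{equation}
\label{eq:numbers}
\frac{\xi}{\epsilon}\ge32,\qquad
\frac1\epsilon\le dk\le\log_2\xi\le\sqrt\xi,\qquad
\frac1{8\xi^2}\le\delta\le\frac18,\qquad
\frac{2n\delta^2}{m}\ge\frac{\Lambda\xi}{4}\ge\Lambda+\xi .
\end{equation}

Let $\F_t$ be generated by the values of $\Y$ up to time $\max\{t,-1\}$. The
proof is built around the random law
\[
\bar\nu=\frac1n\sum_{t=d}^{T-1}\prob\big(W(t)\in\cdot\mid\F_{t-m}\big).
\]
Since $m>d$, each block here is generated entirely after the time on which we
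condition. Hence \emph{$\bar\nu$ is admissible for every outcome}.

For two laws on blocks, let $\dist$ be the largest total variation distance
between their marginals on $(Y_{v_+},\Y^{(d)}_{v,P})$, over all $v$ and
$|P|\le k$. There are at most $|V|^{k+1}$ such marginals, each on at most $\xi$
points. We state three lemmas, deduce the theorem, and prove the lemmas in
Sec.~\ref{sec:detailed}. Case (a) uses Lemmas~\ref{lem:conc}
and~\ref{lem:gain}, and case (b) uses Lemmas~\ref{lem:conc}
and~\ref{lem:couple}.

\begin{lemma}
\label{lem:conc}
With probability at least $1-\gamma$, $\dist(\hat\nu,\bar\nu)\le\delta$.
\end{lemma}

\begin{lemma}
\label{lem:gain}
If $\nu$ is admissible and $\Nv\not\subseteq Q$, then
$g_\nu(u|Q)\ge2\epsilon_0$ for some $u\in\Nv\setminus Q$.
\end{lemma}

\begin{lemma}
\label{lem:couple}
In case (b), $\dist(\bar\nu,\pi)\le\delta$ for every outcome.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
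Take $\nu=\bar\nu$ in case (a) and $\nu=\pi$ in case (b). On the event of
Lemma~\ref{lem:conc} we have $\dist(\hat\nu,\nu)\le2\delta$, so the relevant
marginals are within $4\delta$ in $\ell_1$. With $x=\xi/\epsilon\ge32$, their
entropies differ by at most
\[
4\delta\log\frac{\xi}{4\delta}=\frac{\epsilon\log(2x^2)}{2x}\le\frac\epsilon8 .
\]
A conditional entropy is a difference of two such entropies. Thus
$|\hat H(v_+|v,P)-H_\nu(v_+|v,P)|\le\epsilon/4$ for $|P|\le k$, and
$|\hat g(u|Q)-g_\nu(u|Q)|\le\epsilon/2$ for $|Q|<k$.

If $\Nv\subseteq Q$, all gains under $\nu$ vanish by \eqref{eq:markov}.
Otherwise one of them exceeds $\epsilon$, by Lemma~\ref{lem:gain} in case (a)
and by hypothesis in case (b). Therefore
\begin{equation}
\label{eq:stop}
\text{while $|\hat U|<k$, the inner loop stops if and only if }
\Nv\subseteq\hat U .
\end{equation}

Consider a round that starts with $\hat T\subseteq\Nv$ and $|\hat T|<k$, as the
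first one does. We claim that each working set of this round with
$|\hat U|\le k$ satisfies $|\hat U|\epsilon/2\le\log|\chi|$. Every addition
lowers $\hat H$ by more than $\epsilon/2$, so
\[
(|\hat U|-|\hat T|)\,\epsilon/2\le\hat H(v_+|v,\hat T)-\hat H(v_+|v,\hat U).
\]
Both entropies lie in $[0,\log|\chi|]$, so it suffices to save
$|\hat T|\epsilon/2$ in one of them.
\begin{itemize}
\item In case (a), \eqref{eq:p} gives $H_\nu(v_+|v,\hat U)\ge-\log(1-p)\ge p$.
Since $|\hat T|\le|\Nv|\le1/w$ and $\epsilon\le wp$, we get
$\hat H(v_+|v,\hat U)\ge p-\epsilon/4\ge|\hat T|\epsilon/2$.
\item In case (b), insert the nodes of $\hat T$ one at a time. Each has
empirical gain above $\epsilon/2$, so
$\hat H(v_+|v,\hat T)\le\log|\chi|-|\hat T|\epsilon/2$.
\end{itemize}
This proves the claim, so $|\hat U|$ never reaches $k$.

By \eqref{eq:stop}, the round ends as soon as $\hat U$ contains $\Nv$. If
$\hat T\ne\Nv$, the last node added is therefore a new neighbor, and the next
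round again starts with $\hat T\subseteq\Nv$ and $|\hat T|<k$. If $\hat T=\Nv$,
nothing is added and the algorithm outputs $\Nv$. For each $v$ there are at most
$k$ rounds, each with at most $k$ greedy steps.
\end{proof}

\subsection{Detailed Proofs}
\label{sec:detailed}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix a set $J$ of blocks and let
$D_t=\mathbf 1\{W(t)\in J\}-\prob(W(t)\in J\mid\F_{t-m})$ for $d\le t<T$. Let
$S_i$ be the sum of the $n_i$ terms with $t\equiv i\pmod m$. These terms are
martingale differences, so repeated conditional use of Hoeffding's lemma gives
$\E e^{\lambda S_i}\le e^{\lambda^2n_i/8}$. By H\"older's inequality,
\[
\E e^{\lambda\sum_tD_t}\le\prod_{i=1}^m\big(\E e^{m\lambda S_i}\big)^{1/m}
\le e^{\lambda^2mn/8}.
\]
Markov's inequality with $\lambda=4\delta/m$, followed by \eqref{eq:numbers},
yields
\[
\prob\big(\hat\nu(J)-\bar\nu(J)>\delta\big)\le e^{-2n\delta^2/m}
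\le e^{-\Lambda-\xi}.
\]
The distance $\dist(\hat\nu,\bar\nu)$ is the maximum of $\hat\nu(J)-\bar\nu(J)$
over at most $|V|^{k+1}2^\xi$ sets $J$, and
$|V|^{k+1}2^\xi e^{-\Lambda-\xi}\le\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Work under $\nu$. Let $R$ be the conditional mean of $Y_{v_+}$ given the whole
window, and $R_Q$ its conditional mean given $\Y^{(d)}_{v,Q}$. By
\eqref{eq:model}, $R=\text{const}+\sum_{u,r}\At(r)_{vu}Y_{u,r}$. We bound
$\E(R-R_Q)^2$ from both sides.

Since $R-R_Q$ is orthogonal to all functions of $\Y^{(d)}_{v,Q}$,
\begin{align*}
\E(R-R_Q)^2
&=\sum_{u\in\Nv\setminus Q}\sum_r\At(r)_{vu}\,
  \E\big[(R-R_Q)(Y_{u,r}-\tfrac12)\big]\\
&=\sum_{u\in\Nv\setminus Q}\sum_r\At(r)_{vu}\,
  \E\big[(R_{Q\cup\{u\}}-R_Q)(Y_{u,r}-\tfrac12)\big]\\
&\le\frac12\max_{u\in\Nv\setminus Q}\E|R_{Q\cup\{u\}}-R_Q|
\;\le\;\frac12\max_{u\in\Nv\setminus Q}\sqrt{g_\nu(u|Q)/2}.
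\end{align*}
The last step uses Pinsker's and Jensen's inequalities. Indeed, the gain is the
expected relative entropy between the two conditional laws of $Y_{v_+}$, and
the means of two laws on $[0,1]$ differ by at most their total variation
distance.

For the lower bound, choose $u\in\Nv\setminus Q$ and $r$ with
$\At(r)_{vu}\ge w$. Then $R-R_Q=\At(r)_{vu}(Y_{u,r}-f)$, where $f$ is a function
of the other entries of the window. Condition on the history before the block.
The probability of a window is then a product of transition probabilities, one
for each entry. Let $C$ be the set of later entries of the window whose update
involves $Y_{u,r}$, so that $|C|\le(d-1)\Delta$.

Keep only the windows that vanish on $C$ and have $Y_{u,r}\in\{0,1\}$. By
\eqref{eq:p}, the factors belonging to $Y_{u,r}$ and to $C$ are each at least
$p$. The remaining factors do not involve $Y_{u,r}$. Their product sums to one
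over the remaining entries, as one sees by summing from the latest time
backward. Since $f^2+(1-f)^2\ge\frac12$, we obtain
\[
\E(R-R_Q)^2\ge\tfrac12\,w^2p^{\,1+(d-1)\Delta}=\tfrac12\sqrt{\epsilon_0}.
\]
Comparing the two bounds proves the lemma.
\end{proof}

This completes the proof of case (a).

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Run two copies of the dynamics, one from a fixed history and one from a
stationary history. At each node and time, let them share three things: the
noise $Z$, a unit-rate Poisson process that they read at $\mu_v(X)$ and
$\mu_v(X')$, and the uniform variables that decide the tosses. Given $X$ and
$X'$, the numbers of tosses differ with probability at most $L|X-X'|$. When
these numbers agree, each toss differs with probability $|X-X'|$. Hence
\begin{equation}
\label{eq:onestep}
\E|Y-Y'|\le(1+L)\,\E|X-X'|,\qquad
\prob(Y\ne Y')\le(L+\Mbar+1)\,\E|X-X'| .
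\end{equation}

Let $e_v(j)$ be the value of $\E|Y_v-Y_v'|$ after $j$ steps. By
\eqref{eq:model} and \eqref{eq:onestep},
$e(j)\le(1+L)\sum_r\At(r)\,e(j-1-r)$ for $j\ge1$. Put $q=2^{-(1-\theta)/k}$.
Then $\theta\le e^{-(1-\theta)}\le q$ and
$1-\epsilon/2\le e^{-\epsilon/2}\le2^{-1/k}\le q$, so $Bh\le qh$. Since
$e(j)\le\mathbf 1\le h$ for $j\le0$, induction gives $e(j)\le q^{j/d}h$. For
$j\ge m-d\ge5\xi/(1-\theta)$, it follows from \eqref{eq:numbers} that
\[
e_v(j)\le\xi\,2^{-5\xi/(dk)}\le\xi^{-4}.
\]

Distinct points of $\chi$ are at least $|\chi|^{-2}$ apart. A marginal in the
definition of $\dist$ has at most $s=1+d(k+1)\ge5$ entries, and
$s|\chi|^2\le|\chi|^s=\xi$. In the block that ends at step $m$, the two copies
therefore disagree on these entries with probability at most
$\xi^{-3}\le\delta/2$. So every term of $\bar\nu$ with $t\ge m$ is within
$\delta/2$ of $\pi$. The other terms have total weight at most
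$m/n\le\delta/2$, by \eqref{eq:numbers}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm} with $\theta=\theta_*$.

Part (i) is case (a). To bound $w$, take an edge $(u,v)$ that attains it.
Changing the window of $u$ moves $X_v$ by at most $dw$. By \eqref{eq:onestep},
it moves the law of $Y_{v_+}$ by at most $2(L+\Mbar+1)dw$ in $\ell_1$. This
exceeds $\sqrt{\epsilon'}$, by Assumption~\ref{assm} with $Q=V\setminus\{u,v\}$.

For (ii), let $c=2(\bar\mu+L)\ge\max\{2,1+L\}$. Then $d\le c^{d-1}$, so
$Bh\le(1+L)d\rho h\le c^d\rho h=\theta_*^dh\le\theta_*h$.

For (iii), the row sums of $B$ are $\alpha_v\le1-2\kappa\le1-\epsilon/2$, so
$h=\mathbf 1$ works.
\end{proof}

\section{Counterexamples}
\label{sec:examples}
We now show that $\theta_*<1$ and Assumption~\ref{assm} do not give the bound
for every entropy gap. Both examples start in stationarity. Unless stated
otherwise, $Z_v\equiv l_v=\beta=\frac12$.

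{\bf The statement as printed:} Let $V=\{1,2\}$, $d=1$, $\Mbar=0$,
$\mu_v\equiv0$ and $\alpha_v=\alpha\ge0.9$, and let each node put all its weight
on the other. Then $\theta_*=0$. Each node copies the other's last bit, with
error probability $(1-\alpha)/2$, so the stationary law is uniform on
$\{0,1\}^2$. The $\ell_1$ distance in Assumption~\ref{assm} equals $\alpha$, so
the assumption holds with $\epsilon'=\frac14$. By Pinsker's inequality the gains
are at least $\alpha^2/2$, so $\epsilon=\frac18$ is a gap. This is also the value
given by the formula in the proof of \cite[Lemma~3]{BC}.

The bound \eqref{eq:T} does not depend on $\alpha$. However, with probability at
least $1-T(1-\alpha)$ no copying error occurs. Each observed sequence is then
constant or alternating, so $\hat H(v_+|v,\emptyset)=0$ and no edge is found.
The failure probability therefore tends to one as $\alpha\to1$. By continuity,
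the counterexample survives sufficiently small positive weights on the loops.

{\bf A natural spectral repair:} One might replace $\bar\mu$ by $\bar\mu+1$, and
$\rho$ by the spectral radius of $\sum_r\At(r)$. This is still not enough. Take
$d=2$, the path $0\to1\to\dots\to\ell+1$ with $\ell$ large, and
$K=\Mbar+1=2\lceil\log^2\ell\rceil$. Call a value \emph{fractional} if it is not
$0$ or $1$. The Poisson rate of each node is $0$ except as follows.
\begin{itemize}
\item Node $0$ has only its loop, with $\alpha_0\le1/\ell$. With probability
$1/\ell$ it \emph{fires}, meaning that $Z_0=\frac23$ instead of $\frac12$. Its
rate is then $\ell$.
\item A node $1\le v\le\ell$ has $\alpha_v=\frac12$, and weights $a=1/\sqrt2$
and $1-a$ on the two lags of node $v-1$. Its rate is $\ell$ when either input is
fractional.
\item Node $\ell+1$ has $\alpha_{\ell+1}=1/\ell$ and reads only $Y_\ell(t)$. Its
rate is $\ell$ when $KY_\ell(t)$ is an odd integer.
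\end{itemize}
For $v\ge1$, $X_v$ takes finitely many values and determines its inputs, since
$a$ is irrational. Also, $X_0$ is near $\frac7{12}$ or near $\frac12$ according
to whether node $0$ fires. So these rates extend to Lipschitz functions $\mu_v$,
with $L$ independent of $\alpha_0$. The matrix $\At(0)+\At(1)$ is triangular
with spectral radius $\alpha_0$. We choose $\alpha_0$ so small that the repaired
$\theta_*$ is at most $\frac12$.

At rate $0$ a node tosses one coin. At rate $\ell$ it tosses $K$ coins and its
value is fractional, except with probability $o(1/\ell)$. Hence a node
$v\le\ell$ has rate $\ell$ at time $t$ only if node $0$ fired in $[t-2v,t-v]$,
and the converse fails with probability $o(1)$. In particular, every $v\le\ell$
has rate $0$ with probability at least $\frac13$, and node $\ell$ has rate
$\ell$ with probability at least $\frac12$.

Consider an edge $(u,v)$ of the path, and let $\mathcal G$ consist of all values
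of $\Y$ up to time $t$ except $Y_u(t)$. Since $v$ reads only $u$, for every
$Q\not\ni u$ the gain $g_\pi(u|Q)$ is at least the conditional mutual
information $I(Y_v(t+1);Y_u(t)\mid\mathcal G)$. For $v\le\ell$, Pinsker's
inequality bounds this below by
\[
2(a/2)^2\,\E\operatorname{Var}(Y_u(t)\mid\mathcal G)
\ge\tfrac14\cdot\tfrac13\cdot\tfrac3{16}=\tfrac1{64}.
\]
For $v=\ell+1$ it is at least $\frac12\log2-o(1)$. Indeed, when node $\ell$ has
rate $\ell$, the parity of its number of heads is nearly uniform, and with
probability $1-o(1)$ it is odd exactly when $Y_{\ell+1}(t+1)$ is fractional. Thus
$\epsilon=\frac1{100}$ is a gap. Assumption~\ref{assm} holds with some
$\epsilon'$ depending on $\ell$, because $Y_u(t)=0$ and $Y_u(t)=1$ are both
possible given $\mathcal G$ and give different means for $Y_v(t+1)$. For
$\gamma=\frac1{10}$, \eqref{eq:T} asks for only
$T=\exp(O((\log\log\ell)^2))=o(\ell)$ samples.

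Now form a second model by deleting the last edge. Node $\ell+1$ keeps only its
loop, with $\alpha_{\ell+1}=\alpha_0$ and rate $0$. The same hypotheses hold.
With probability $(1-1/\ell)^{\ell+T}\to1/e$, node $0$ does not fire at any time
that can affect the rate of node $\ell+1$ during the observations. On this event,
in both models, node $\ell+1$ tosses one coin per step, with bias within $1/\ell$
of $\frac12$. So the two data sets can be coupled to agree with probability
$1/e-o(1)>\frac13$. Every algorithm then fails with probability above
$\frac16>\gamma$ in one of the two models.

\section{Conclusion}
\label{sec:conclusion}
The sample bound of Bagewadi and Chatterjee follows from a martingale estimate
and a variance computation. For $\epsilon\le\epsilon_0$ it needs neither mixing,
stationarity nor Assumption~\ref{assm}. The constant $\epsilon_0$ can be much
smaller than the largest entropy gap, and for $d>1$ it depends on the
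out-degree. Under a contraction condition, a short coupling argument allows every
entropy gap, with no restriction on degrees. The counterexamples show that the
original spectral condition cannot play this role.

\begin{thebibliography}{99}
\bibitem{BC} S.~Bagewadi and A.~Chatterjee, ``Learning the influence graph of a
high-dimensional Markov process with memory,'' arXiv:2406.09338, 2024.

\bibitem{Ravazzi} C.~Ravazzi, S.~Hojjatinia, C.~M. Lagoa, and F.~Dabbene,
``Ergodic opinion dynamics over networks: Learning influences from partial
observations,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~6,
pp.~2709--2723, 2021.

\bibitem{Quinn} C.~J. Quinn, T.~P. Coleman, N.~Kiyavash, and N.~G. Hatsopoulos,
``Estimating the directed information to infer causal relationships in ensemble
neural spike train recordings,'' \emph{J. Comput. Neurosci.}, vol.~30, no.~1,
pp.~17--44, 2011.

\bibitem{Ray} A.~Ray, S.~Sanghavi, and S.~Shakkottai, ``Improved greedy
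algorithms for learning graphical models,'' \emph{IEEE Trans. Inf. Theory},
vol.~61, no.~6, pp.~3457--3468, 2015.

\bibitem{Bresler} G.~Bresler, ``Efficiently learning Ising models on arbitrary
graphs,'' in \emph{Proc. STOC}, 2015, arXiv:1411.6156.

\bibitem{HKM} L.~Hamilton, F.~Koehler, and A.~Moitra, ``Information theoretic
properties of Markov random fields, and their algorithmic applications,''
arXiv:1705.11107, 2017.

\bibitem{OT} G.~Ost and D.~Y. Takahashi, ``Sparse Markov models for
high-dimensional inference,'' arXiv:2202.08007, 2022.

\bibitem{BGS} G.~Bresler, D.~Gamarnik, and D.~Shah, ``Learning graphical models
from the Glauber dynamics,'' arXiv:1410.7659, 2014.

\bibitem{SWMM} E.~Shen, T.~Wu, M.~Majid, and A.~Moitra, ``Learning Gaussian
graphical models from a Glauber trajectory without mixing,'' arXiv:2606.31230,
2026.

\bibitem{TD} V.~Tirukkonda and G.~Dasarathy, ``Mixing-free and signal-optimal
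learning of Gaussian graphical models from Glauber dynamics,''
arXiv:2607.18559, 2026.

\bibitem{Hall} E.~C. Hall, G.~Raskutti, and R.~M. Willett, ``Learning
high-dimensional generalized linear autoregressive models,'' \emph{IEEE Trans.
Inf. Theory}, vol.~65, no.~4, pp.~2401--2422, 2019.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{Janson} S.~Janson, ``Large deviations for sums of partly dependent
random variables,'' \emph{Random Structures Algorithms}, vol.~24, no.~3,
pp.~234--248, 2004.

\bibitem{Weissman} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and
M.~J. Weinberger, ``Inequalities for the $L_1$ deviation of the empirical
distribution,'' Hewlett-Packard Labs, Tech. Rep. HPL-2003-97, 2003.

\bibitem{CRVS} A.~Chatterjee, A.~S. Rawat, S.~Vishwanath, and S.~Sanghavi,
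``Learning the causal graph of Markov time series,'' in \emph{Proc. 51st
Allerton Conf.}, 2013, pp.~107--114.

\bibitem{BAR} D.~Katselis, C.~L. Beck, and R.~Srikant, ``Mixing times and
structural inference for Bernoulli autoregressive processes,'' \emph{IEEE Trans.
Netw. Sci. Eng.}, vol.~6, no.~3, pp.~364--378, 2019.

\bibitem{SC} S.~Senthil and A.~Chatterjee, ``Learning the influence graph of a
Markov process that randomly resets to the past,'' arXiv:2509.16129, 2025.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information
Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
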